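# Bayes-Optimal Inference in Deep Networks with Orthogonally Invariant Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layer vector approximate message passing (ML-VAMP) estimates the hidden variables of a deep generative network from its output. For large orthogonally invariant weight matrices, Fletcher and Rangan showed that its error follows a scalar state evolution. Their theorem leaves open whether another estimator can do better. This paper supplies the converse. We prove the conjectured replica formula for the mutual information of networks with any fixed depth, arbitrary bounded weight spectra, Lipschitz activations and Gaussian output noise of any positive variance. Outside a countable set of noise levels, we also determine the minimum mean-squared error of the signal, and that of every earlier layer under vanishing side information. It follows that ML-VAMP is Bayes-optimal exactly when its state evolution reaches the fixed point of least potential, in which case its iterates approximate the posterior mean of every layer.

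## I. Introduction

When a deep network serves as the prior in an inverse problem, reconstruction amounts to estimating its hidden variables from a noisy output. Two errors are of interest: the error that a tractable algorithm attains, and the minimum mean-squared error (MMSE) over all estimators.

Fletcher and Rangan [1] computed the first for ML-VAMP, their multi-layer extension of VAMP [2]. Their main theorem gives its limiting error through state evolution (SE) equations when the weights are orthogonally invariant. They raised the question of optimality in their conclusions. Pandit et al. [3] later showed that, in certain cases, the SE error agrees with the MMSE predicted by the replica method.

That prediction goes back to [4], [5] for linear models and to [6]–[8] for multi-layer models. For Gaussian i.i.d. weights, the replica formula has been proved for one layer [9]–[11], for two layers [8], and for any depth by Chen and Xia [12]. Much less is known for general spectra. There are results for matrices with a Gaussian factor and for Gaussian priors [13], [14]. Li, Fan, Sen and Wu [15] treat a single linear stage with a sufficiently narrow spectrum. The recent account [16] lists the general formula as open even for one layer. Two preprints [17] give all-temperature free energies for an Ising spin glass and a spherical perceptron with orthogonally invariant disorder. They concern different, single-matrix models and are not used here.

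In this work, we prove the replica formula at any depth, with no narrow-spectrum or high-noise condition. The result (Theorem 1) turns the achievability theorem of [1] into a necessary and sufficient condition for optimality. To our knowledge, it is new even for one linear stage. It requires Gaussian output noise and Lipschitz activations, and it gives no rate of convergence.

The proof removes one stage at a time, as in [12]. Within a stage, we replace the observations by linear Gaussian ones, one row of the Haar matrix at a time. The obstacle is that each row is determined, up to sign, by the others. We therefore keep a small *reservoir* of rows, all observed at the same low precision. The row being replaced joins the reservoir, where it becomes a uniformly random direction in a space of large dimension.

Several ingredients come from earlier work. Analyzing one measurement through a conditional central limit theorem follows Reeves and Pfister [9], and the projection argument is that of Diaconis and Freedman [18]. Choosing the replacement channel as a best response is the adaptive interpolation idea of Barbier and Macris [19]. Obtaining concentration at an extremum over the perturbation is a device used by Mourrat [20].

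## II. ML-VAMP Algorithm

Fix an odd integer $L$. The network generates vectors $z_\ell\in\mathbb R^{N_\ell}$ from an input $z_0$ by
$$
\begin{aligned}
z_\ell&=W_\ell z_{\ell-1}+b_\ell+\xi_\ell, && \ell=1,3,\dots,L,\\
z_\ell&=\phi_\ell(z_{\ell-1},\xi_\ell), && \ell=2,4,\dots,L-1,\\
y&=z_L+\lambda^{-1/2}w, && w\sim\mathcal N(0,I),\quad \lambda>0.
\end{aligned}\tag{1}
$$
The data $\mathcal Y$ consist of $y$ and all weights and biases. This is the model of [1] with $L+1$ stages, the last of which adds Gaussian noise. In compressed sensing, $z_{L-1}$ is the signal and $W_L$ is the measurement matrix. A noisy observation of a nonlinear stage is covered by taking $W_L$ orthogonal.

ML-VAMP [1, Algorithm 1] alternates forward and reverse sweeps. Each stage receives Gaussian messages about its input and its output, computes posterior means under these messages, and passes on the extrinsic part. We write $\hat z_{k\ell}$ for the forward estimate of $z_\ell$ in iteration $k$. Only its limiting error, recalled in (7), will be needed.

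## III. Optimality Analysis of ML-VAMP

### A. Large System Limit Model

Throughout, $G,G',G_1,\dots$ denote fresh standard Gaussian variables or vectors, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.** As $N\to\infty$, $N_\ell/N\to\beta_\ell\in(0,\infty)$, and the following hold for some constant $K$.

(a) The entries of $z_0$ are i.i.d. copies of a non-constant $Z_0$ with $\mathbb EZ_0^2<\infty$.

(b) For odd $\ell$, we have $W_\ell=V_\ell\Sigma_\ell V_{\ell-1}$, $b_\ell=V_\ell\bar b_\ell$ and $\xi_\ell\sim\mathcal N(0,\sigma_\ell^2I)$ with $\sigma_\ell\ge0$. The vector $\bar b_\ell$ is deterministic and $|\bar b_\ell|^2/N_\ell\to B_\ell<\infty$. The matrix $\Sigma_\ell$ is deterministic and rectangular diagonal, with entries in $[0,K]$. The empirical law of its diagonal, padded with zeros to length $N_\ell$, converges weakly to the law of a variable $S_\ell$ with $\mathbb P(S_\ell>0)>0$.

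(c) For even $\ell\ge2$, the entries of $\xi_\ell$ are i.i.d. copies of a real variable $\Xi_\ell$. The Borel function $\phi_\ell$ acts componentwise and is $K$-Lipschitz in its first argument. The variable $\phi_\ell(G,\Xi_\ell)$ is square integrable and non-constant.

(d) The matrices $V_0,\dots,V_L$ are Haar orthogonal. They, $z_0$ and all the noise vectors are independent.

Padding the diagonal of $\Sigma_\ell$ to length $N_{\ell-1}$ instead gives a limit $S'_\ell$, with $\beta_{\ell-1}\mathbb Eg(S_\ell')=\beta_\ell\mathbb Eg(S_\ell)$ whenever $g(0)=0$. Independent random $\Sigma_\ell$ and $\bar b_\ell$ can be handled by conditioning on them.

Define
$$
\mathrm{mmse}_{N,\ell}(t)=\frac1{N_\ell}\,\mathbb E\big|z_\ell-\mathbb E[z_\ell\mid\mathcal Y,\ \sqrt t\,z_\ell+G]\big|^2 .
$$
Thus $\mathrm{mmse}_{N,\ell}(0)$ is the Bayes risk at layer $\ell$.

### B. State Evolution Equations

The second moments of the layers are $\tau_0=\mathbb EZ_0^2$ and
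$$
\tau_\ell=\tau_{\ell-1}\mathbb ES_\ell^2+B_\ell+\sigma_\ell^2\quad(\ell\text{ odd}),\qquad
\tau_\ell=\mathbb E\phi_\ell(\sqrt{\tau_{\ell-1}}\,G,\Xi_\ell)^2\quad(\ell\text{ even}).\tag{2}
$$
Each stage has an information function $\Psi_\ell$ and error functions $\mathcal E^\pm_\ell$. Their arguments are a variance $v\in[0,\tau_{\ell-1}]$ and a precision $\gamma\ge0$.

For even $\ell\ge2$, let $R\sim\mathcal N(0,\tau_{\ell-1}-v)$, $P=R+\sqrt v\,G_1$, $Q=\phi_\ell(P,\Xi_\ell)$ and $Y=\sqrt\gamma\,Q+G_2$. Set
$$
\Psi_\ell=\beta_\ell I(Q;Y\mid R),\qquad
\mathcal E_\ell^+=\mathrm{mmse}(Q\mid R,Y),\qquad
\mathcal E_\ell^-=\mathrm{mmse}(P\mid R,Y).\tag{3}
$$
For $\ell=0$, define $\Psi_0$ and $\mathcal E_0^+$ in the same way with $Q=Z_0$. The variable $R$ and the argument $v$ are then omitted. For odd $\ell$, put $\tilde\gamma=\gamma/(1+\gamma\sigma_\ell^2)$ and
$$
\Psi_\ell=\frac{\beta_\ell}2\mathbb E\log\big(1+\gamma(S_\ell^2v+\sigma_\ell^2)\big),\quad
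\mathcal E_\ell^+=\mathbb E\frac{S_\ell^2v+\sigma_\ell^2}{1+\gamma(S_\ell^2v+\sigma_\ell^2)},\quad
\mathcal E_\ell^-=\mathbb E\frac{v}{1+\tilde\gamma S_\ell'^2v}.\tag{4}
$$
For $v>0$, the forward and reverse message maps are
$$
F_\ell(v,\gamma)=\Big(\frac1{\mathcal E_\ell^+(v,\gamma)}-\gamma\Big)^{-1},\qquad
\Gamma_\ell(v,\gamma)=\frac1{\mathcal E_\ell^-(v,\gamma)}-\frac1v.\tag{5}
$$
In the variables $v=1/\gamma^+$ and $\gamma=\gamma^-$, the SE of [1] reads
$$
v_\ell^k=F_\ell(v_{\ell-1}^k,\gamma_\ell^k),\qquad
\gamma_\ell^{k+1}=\Gamma_{\ell+1}(v_\ell^k,\gamma_{\ell+1}^{k+1}),\qquad 0\le\ell<L,\tag{6}
$$
with $\gamma_\ell^0=0$ for $\ell<L$ and $\gamma_L^k=\lambda$. Theorem 1 of [1] assumes that the limiting Onsager coefficients lie in $(0,1)$ and that the estimation functions are uniformly Lipschitz. It concludes that, for $k\ge1$ and $0\le\ell\le L$,
$$
N_\ell^{-1}|\hat z_{k\ell}-z_\ell|^2\longrightarrow\mathcal E_\ell^+(v_{\ell-1}^k,\gamma_\ell^k)\quad\text{almost surely}.\tag{7}
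$$
We use (7) only in part (d) below, where it is a hypothesis.

### C. Potential and Main Result

Write $x=(v_\ell,\gamma_\ell)_{\ell<L}$, with $v_\ell\in(0,\tau_\ell]$ and $\gamma_\ell\ge0$. Put $\gamma_L=\lambda$ and $e_\ell(x)=\mathcal E_\ell^+(v_{\ell-1},\gamma_\ell)$. The set $\mathcal X$ of fixed points of (6) is described by
$$
e_\ell(x)=\frac{v_\ell}{1+\gamma_\ell v_\ell},\qquad
\gamma_\ell=\Gamma_{\ell+1}(v_\ell,\gamma_{\ell+1}),\qquad 0\le\ell<L.\tag{8}
$$
Define the potential
$$
\Phi(x)=\sum_{\ell=0}^L\Psi_\ell(v_{\ell-1},\gamma_\ell)-\sum_{\ell=0}^{L-1}\frac{\beta_\ell}2\log(1+\gamma_\ell v_\ell).\tag{9}
$$

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For every $\lambda>0$,*
$$
\lim_{N\to\infty}\frac1NI\big(z_L;y\mid (W_\ell,b_\ell)_\ell\big)=\min_{x\in\mathcal X}\Phi(x).\tag{10}
$$
*The minimizer is unique for all but countably many $\lambda$.*

*(b) Suppose the minimizer $x^*$ is unique. Then*
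$$
\lim_{N\to\infty}\mathrm{mmse}_{N,\ell}(0)=e_\ell(x^*),\qquad \ell=L-1,L.\tag{11}
$$
*For every $\ell\le L$,*
$$
\liminf_{N\to\infty}\mathrm{mmse}_{N,\ell}(0)\ge e_\ell(x^*),\qquad
\lim_{t\downarrow0}\limsup_{N\to\infty}\big|\mathrm{mmse}_{N,\ell}(t)-e_\ell(x^*)\big|=0.\tag{12}
$$

*(c) The SE (6) converges monotonically to a point $x^{\rm alg}\in\mathcal X$. Every other $x\in\mathcal X$ has $e_\ell(x)\le e_\ell(x^{\rm alg})$ for all $\ell$, with strict inequality for $\ell=L-1,L$.*

*(d) Suppose $x^*$ is unique and (7) holds. If $x^{\rm alg}=x^*$, then (11) holds at every layer, and for every $\eta>0$,*
$$
\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P\Big(N_\ell^{-1}\big|\hat z_{k\ell}-\mathbb E[z_\ell\mid\mathcal Y]\big|^2>\eta\Big)=0.\tag{13}
$$
*If $x^{\rm alg}\ne x^*$, the limiting errors of ML-VAMP at layers $L-1$ and $L$ exceed the MMSE by at least a positive constant independent of $k$.*

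*Proof.* See Appendix E. ∎

Equation (10) is the replica prediction, written in the SE variables. The algorithm selects the fixed point with the largest errors, while the posterior selects the one with the least potential. Optimality can therefore be decided from scalar equations.

## IV. Examples

*Linear regression.* Take $L=1$, $\sigma_1=0$ and $N=N_0$. Then
$$
\Phi(v,\gamma)=I(Z_0;\sqrt\gamma Z_0+G)+\tfrac12\mathbb E\log(1+\lambda S_1'^2v)-\tfrac12\log(1+\gamma v).
$$
Equations (10) and (11) give the mutual information and the MMSE of $z_0$ in the setting of [4], [5], without the spectral restriction of [15].

*ReLU networks.* The synthetic ensemble of [1] has Gaussian weights and biases, ReLU activations and an ill-conditioned measurement matrix. It satisfies Assumption 1 after we absorb the mean of each bias into the next activation and condition on $\Sigma_\ell$ and $\bar b_\ell$.

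*A sign symmetry.* The side information in (12) cannot be dropped in general. Take $L=3$, equal widths, orthogonal weights, no biases or hidden noise, $Z_0$ uniform on $\{\pm1\}$, and $\phi_2(p)=|p|$. By symmetry, $\mathrm{mmse}_{N,0}(0)=1$. A fixed point with $e_0=1$ has $\gamma_0=\gamma_1=0$, $v_0=v_1=1$ and $\gamma_2=\lambda$. Its potential is $\beta_0I(|G|;\sqrt\lambda|G|+G')$, which tends to infinity with $\lambda$. The left side of (10) is at most $\beta_0\log2$. Hence every minimizer has $e_0<1$ when $\lambda$ is large.

## V. Conclusions

The fixed points of the ML-VAMP state evolution determine both the error of the algorithm and the information-theoretic limit, and the potential (9) decides whether they agree. Noiseless and non-Gaussian output channels are not covered. Two further questions remain when $x^{\rm alg}\ne x^*$: for which networks the side information in (12) is unnecessary, and whether any efficient algorithm can close the gap.

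## Appendix A: Gaussian Channels

An observation of $X$ *at precision* $t$ is $\sqrt tX+G$. Independent observations at precisions $s$ and $t$ are equivalent to one at precision $s+t$. We write $\mathcal W$ for the quadratic Wasserstein distance and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

Let $X\in\mathbb R^d$ be square integrable and let $\mathcal D$ be side information. Put $J(t)=d^{-1}I(X;\sqrt tX+G\mid\mathcal D)$, and let $m(t)$ be the corresponding MMSE per coordinate. We use four standard facts.

**(G1)** $J'=m/2$ on $[0,\infty)$, so $J$ is concave [21]. This applies to any subset of the observations, with the others placed in $\mathcal D$.

**(G2)** Since Gaussians maximize entropy,
$$
d\,J(t)\le\tfrac12\mathbb E\log\det\big(I+t\,\mathrm{Cov}(X\mid\mathcal D)\big)\le\tfrac d2\log(1+t\,m(0)).
$$
In particular, one more scalar observation $H+G$ adds between $0$ and $\mathbb EH^2/2$ to the information.

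**(G3)** Using the extra observation linearly gives $m(t+s)\le m(t)/(1+s\,m(t))$. Thus $1/m(t)-t$ is nondecreasing. Also, (G2) gives $e^{2J(t+s)}\le e^{2J(t)}(1+s\,m(t))$. Multiplying these inequalities shows that $(e^{2J})'=me^{2J}$ is nonincreasing. So $e^{2J}$ is concave, which is a form of Costa's inequality [22].

**(G4)** The MMSE of $X_1$ from $(\sqrt{t_i}X_i+G_i)_{i\le d}$ is jointly continuous in $t\in[0,\infty)^d$ and in the law of $X$ under $\mathcal W$ (compare [23]). Indeed, with $\varphi$ the standard Gaussian density, it equals
$$
\mathbb EX_1^2-\int\frac{(\mathbb E[X_1\varphi(y-\sqrt tX)])^2}{\mathbb E\varphi(y-\sqrt tX)}\,dy .
$$
The integrand is bounded by $\mathbb E[X_1^2\varphi(y-\sqrt tX)]$, whose integral is $\mathbb EX_1^2$. Generalized dominated convergence applies.

Next, let $\theta$ (known) and $\omega$ (hidden) be independent, and let $H=H(\theta,\omega)\in\mathbb R^d$ be square integrable. With $Y=H+G$, define
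$$
\mathcal F_H=-\log\int e^{-|Y-H(\theta,\omega')|^2/2}\,\mathbb P(d\omega'),\qquad T_H=\sqrt{2\mathcal F_H}.
$$
Then
$$
\mathbb E\mathcal F_H=I(H;Y\mid\theta)+d/2\le(d+\mathbb E|H|^2)/2.\tag{14}
$$
The following lemma is in the spirit of the Wasserstein continuity of entropy [24].

**Lemma 1.** *For two such signals $H,H'$ with the same $(\theta,\omega,G)$,*
$$
\|T_H-T_{H'}\|_2\le3\|H-H'\|_2,\qquad
|\mathbb E\mathcal F_H-\mathbb E\mathcal F_{H'}|\le3\|H-H'\|_2\big(\sqrt d+\|H\|_2+\|H'\|_2\big).
$$

*Proof.* The Gibbs variational principle gives
$$
T_H=\min_\pi\Big(\int|Y-H(\theta,\omega')|^2\,\pi(d\omega')+2\,\mathrm{KL}(\pi\,\|\,\mathbb P)\Big)^{1/2},\tag{15}
$$
with the minimum at the posterior $\pi$. Using this $\pi$ in the formula for $T_{H'}$, Minkowski's inequality yields
$$
T_{H'}-T_H\le|H-H'|+\|H(\theta,\cdot)-H'(\theta,\cdot)\|_{L^2(\pi)}.
$$
By the tower property, each term on the right has $L^2$ norm $\|H-H'\|_2$. Exchanging $H$ and $H'$ proves the first bound with constant $2\sqrt2$. The second follows from (14) and Cauchy–Schwarz. ∎

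**Lemma 2.** *Let $P_N$ be real variables with $P_N^2$ uniformly integrable, and let $\mathcal D_N\subset\mathcal D_N'$. Put*
$$
r_N(s)=\mathrm{mmse}(P_N\mid\mathcal D_N,\sqrt sP_N+G)-\mathrm{mmse}(P_N\mid\mathcal D_N',\sqrt sP_N+G).
$$
*If $r_N(s_N)\to0$ for some $s_N\in[c,C]$ with $c>0$, then $\sup_{0\le s\le C}r_N(s)\to0$.*

*Proof.* Let $\nu_N,\nu_N'$ be the conditional laws of $P_N$ given $\mathcal D_N,\mathcal D'_N$. By the de la Vallée-Poussin criterion and Markov's inequality, these random measures are tight for $\mathcal W$. Take any $s_N'\in[0,C]$. Passing to a subsequence and using Skorokhod's representation, assume that $(\nu_N,\nu_N')\to(\nu,\nu')$ almost surely, that $s_N\to s>0$, and that $s_N'$ converges.

Let $\rho_{\nu,s}$ be the output density for input law $\nu$ at precision $s$. The posterior mean is $s^{-1/2}(y+\partial_y\log\rho_{\nu,s})$, by Tweedie's formula. Hence
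$$
s_Nr_N(s_N)=\mathbb E\int\big(\partial_y\log\rho_{\nu_N',s_N}-\partial_y\log\rho_{\nu_N,s_N}\big)^2\rho_{\nu_N',s_N}\,dy .
$$
Fatou's lemma gives $\rho_{\nu,s}=\rho_{\nu',s}$, and so $\nu=\nu'$ almost surely. By (G4), the MMSEs of $\nu_N$ and $\nu_N'$ at precision $s_N'$ have the same limit. They are bounded by the second moments of these measures, which are uniformly integrable. Thus $r_N(s_N')\to0$. ∎

## Appendix B: Scalar Error Functions

**Lemma 3.** *For $0<v\le\tau_{\ell-1}$ and $\gamma\ge0$, the following hold. For $\ell=0$, only the statements about $\Psi_0,\mathcal E^+_0,F_0$ as functions of $\gamma$ apply.*

*(a) The functions $\mathcal E_\ell^\pm$ are positive, continuous, nondecreasing in $v$ and nonincreasing in $\gamma$. The function $\Psi_\ell$ is continuous up to $v=0$ and concave in $\gamma$, with*
$$
\partial_\gamma\Psi_\ell=\frac{\beta_\ell}2\mathcal E_\ell^+,\qquad
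\partial_v\Psi_\ell=\frac{\beta_{\ell-1}}2\,\frac{\Gamma_\ell}{1+v\Gamma_\ell}.\tag{16}
$$

*(b) The map $F_\ell$ takes values in $(0,\tau_\ell]$, is nondecreasing in $v$ and is nonincreasing in $\gamma$. The map $\Gamma_\ell$ takes values in $[0,K^2\gamma]$ and has the opposite monotonicities.*

*(c) For each $\gamma$, either $\mathcal E_\ell^+(\cdot,\gamma)$ is strictly increasing or $\Gamma_\ell(\cdot,\gamma)\equiv0$.*

*Proof.* Knowing $R$ is equivalent to observing $P\sim\mathcal N(0,\tau_{\ell-1})$ at precision $u=1/v-1/\tau_{\ell-1}$. The errors in (4) are also MMSEs. The first is that of $S_\ell\sqrt vG_1+\sigma_\ell G_2$ at precision $\gamma$, given $S_\ell$. The second is that of $P$ given $R$, $S_\ell'$ and $\sqrt{\tilde\gamma}S_\ell'P+G$.

(a) Monotonicity is data processing, and continuity follows from (G4) and Lemma 1. In (3), the posterior of $(P,\Xi_\ell)$ is equivalent to its prior and $Q$ is non-constant, so the errors are positive. The same reasoning applies to $Z_0$, and positivity in (4) is clear. The $\gamma$-derivative is (G1). For even $\ell$,
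$$
I(Q;Y\mid R)=I(Q;Y)+I(P;R\mid Y)-I(P;R).
$$
By (G1), its $u$-derivative is $(\mathcal E_\ell^--v)/2$. Therefore $\partial_v\Psi_\ell=\beta_{\ell-1}(v-\mathcal E_\ell^-)/(2v^2)$, which is (16). For odd $\ell$, differentiate
$$
\Psi_\ell=\tfrac{\beta_\ell}2\log(1+\gamma\sigma_\ell^2)+\tfrac{\beta_{\ell-1}}2\mathbb E\log(1+\tilde\gamma S_\ell'^2v).\tag{17}
$$

(b) The monotonicities follow from (a) and from (G3), applied in $\gamma$ and in $u$. Also $1/F_\ell\ge1/\mathcal E^+_\ell(v,0)\ge1/\tau_\ell$, and $\mathcal E_\ell^-\le v$ gives $\Gamma_\ell\ge0$. For even $\ell$,
$$
\tfrac12\log(1+v\Gamma_\ell)=\tfrac12\log(v/\mathcal E_\ell^-)\le I(P;Y\mid R)\le I(P;Y\mid R,\Xi_\ell)\le\tfrac12\log(1+\gamma K^2v).
$$
For odd $\ell$, the bound $\Gamma_\ell\le K^2\gamma$ is immediate from (4).

(c) The claim is clear if $\gamma=0$ or $\ell$ is odd. Otherwise, suppose $\mathcal E_\ell^+$ takes equal values at $0<v'<v$. Couple the two channels by $R'=R+\sqrt{v-v'}G'$ and $P=R'+\sqrt{v'}G_1$. Then
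$$
\mathbb E[Q\mid Y,R']=\mathbb E[Q\mid Y,R,R']=\mathbb E[Q\mid Y,R].
$$
Given $(Y,R)$, the variable $R'$ has a positive density. So the continuous function $\mathbb E[Q\mid Y=y,R'=r]$ does not depend on $r$. By Tweedie's formula, neither does the density of $Y$ given $R'=r$. That density is a Gaussian convolution, in $p$, of the density of $Y$ given $P=p$. Gaussian convolution is injective on bounded continuous functions, so $Y$ is independent of $P$. Hence $\mathcal E_\ell^-(v,\gamma)=v$ for all $v$. ∎

## Appendix C: General Multi-Layer Observations

We use the change of coordinates of [1]. Put $q_\ell=z_\ell$ for even $\ell$ and $q_\ell=V_\ell^{\mathsf T}z_\ell$ for odd $\ell$. Then
$$
p_\ell=V_\ell q_\ell,\qquad
q_\ell=\begin{cases}\Sigma_\ell p_{\ell-1}+\bar b_\ell+\bar\xi_\ell,&\ell\text{ odd},\\ \phi_\ell(p_{\ell-1},\xi_\ell),&\ell\ge2\text{ even},\end{cases}\tag{18}
$$
where $\bar\xi_\ell\sim\mathcal N(0,\sigma_\ell^2I)$ is independent of the matrices. In particular, $V_\ell$ is independent of $q_0,\dots,q_\ell$.

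**Lemma 4.** *We have $|q_\ell|^2/N_\ell\to\tau_\ell$ in $L^1$. Moreover, $p_\ell$ can be coupled with $p_\ell^\circ\sim\mathcal N(0,\tau_\ell I)$, independently of later matrices and noises, so that $\mathbb E|p_\ell-p_\ell^\circ|^2=o(N)$.*

*Proof.* The first claim holds for $\ell=0$. Given it for $\ell$, write $p_\ell=|q_\ell|a$, with $a$ uniform on the sphere and independent of $q_\ell$. Take $p_\ell^\circ=\sqrt{\tau_\ell}\,|G|a$ with $G\in\mathbb R^{N_\ell}$. Then $\mathbb E|p_\ell-p_\ell^\circ|^2=\mathbb E(|q_\ell|-\sqrt{\tau_\ell}|G|)^2=o(N)$. The next stage is $K$-Lipschitz, so the law of large numbers with input $p_\ell^\circ$ gives the first claim for $\ell+1$. ∎

For the induction, we allow observations of every layer. Given $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_\ell)\in[0,\infty)^{\ell+1}$, let $Y_j=\sqrt{\lambda_j}q_j+G_j$ and
$$
I_{N,\ell}(\boldsymbol\lambda)=\frac1NI(q_0,\dots,q_\ell;\,Y_0,\dots,Y_\ell\mid V_0,\dots,V_{\ell-1}).
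$$
The information in (10) is $I_{N,L}(0,\dots,0,\lambda)$. By (G1), the functions $I_{N,\ell}$ are uniformly Lipschitz and concave in each variable. Write $\boldsymbol\lambda^\gamma=(\lambda_0,\dots,\lambda_{\ell-2},\lambda_{\ell-1}+\gamma)$, a parameter for the network with one stage fewer.

**Theorem 2.** *Fix $\ell\ge1$ and $\boldsymbol\lambda$. Suppose that $I_{N,\ell-1}(\boldsymbol\lambda^\gamma)\to i(\gamma)$ for every $\gamma\ge0$, and put*
$$
f(v,\gamma)=i(\gamma)+\Psi_\ell(v,\lambda_\ell)-\frac{\beta_{\ell-1}}2\log(1+\gamma v),\qquad 0\le v\le\tau_{\ell-1}.
$$
*Then, for every finite $M\ge0$,*
$$
\min_v\max_{0\le\gamma\le M}f\ \le\ \liminf_NI_{N,\ell}(\boldsymbol\lambda)\ \le\ \limsup_NI_{N,\ell}(\boldsymbol\lambda)\ \le\ \inf_{\gamma\ge0}\max_vf.\tag{19}
$$

*Proof.* See Appendix D. ∎

## Appendix D: Proof of Theorem 2

### A. Reduction to Identical Rows

Write $n,\beta,\tau,V,p$ for $N_{\ell-1},\beta_{\ell-1},\tau_{\ell-1},V_{\ell-1},p_{\ell-1}$. From now on, $p_i$ denotes a coordinate of $p$. We first replace $Y_\ell$ by observations $u_i+G_i$, where
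$$
u_i=s_i\,\phi(p_i,\xi_i),\qquad 1\le i\le n,
$$
and the $s_i$ are known i.i.d. copies of a bounded variable $S$, independent of everything else.

For even $\ell$, take $\phi=\phi_\ell$ and $S=\sqrt{\lambda_\ell}$, and set $c=0$.

For odd $\ell$, subtract the bias and merge the two Gaussian noises. The information in $Y_\ell$ is then $\frac{N_\ell}2\log(1+\lambda_\ell\sigma_\ell^2)$ plus the information in $(a_ip_i+G_i)_{i\le n}$. Here $a$ is the padded diagonal of $\tilde\lambda^{1/2}\Sigma_\ell$, with $\tilde\lambda=\lambda_\ell/(1+\lambda_\ell\sigma_\ell^2)$. Permuting $a$ does not change the information, because the rows of $V$ are exchangeable. Draw the $s_i$ from $S=\tilde\lambda^{1/2}S_\ell'$ and arrange $a$ in the same order as $s$. Weak convergence and boundedness give $\mathbb E\sum_i(a_i-s_i)^2p_i^2=o(n)$. By Lemma 1, replacing $a$ by $s$ costs $o(n)$. In this case take $\phi(p,\xi)=p$ and $c=\frac{\beta_\ell}2\log(1+\lambda_\ell\sigma_\ell^2)$.

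Let $\mathcal A$ consist of $V_0,\dots,V_{\ell-1}$, the gains $s$, and $Y_0,\dots,Y_{\ell-1}$. Write $\mathcal I[H]=I(H;H+G\mid\mathcal A)$. The chain rule gives
$$
I_{N,\ell}(\boldsymbol\lambda)=i(0)+c+\beta\,\mathcal I[u]/n+o(1).
$$
Since $V$ is known and orthogonal,
$$
J_N(\gamma):=\mathcal I[\sqrt\gamma\,p]/n\longrightarrow J(\gamma):=(i(\gamma)-i(0))/\beta,
$$
uniformly on compact sets. With $R,P$ as in (3) and $U=S\phi(P,\xi_1)$, put
$$
\psi(v)=I(U;U+G\mid S,R),\qquad \Delta(v,\gamma)=\psi(v)-\tfrac12\log(1+\gamma v).
$$
By (3) and (17), $\Psi_\ell(v,\lambda_\ell)=c+\beta\psi(v)$. As $M$ is arbitrary, it remains to prove
$$
\limsup_N\mathcal I[u]/n\le J(\gamma)+\max_v\Delta(v,\gamma)\qquad(0\le\gamma\le M),\tag{20}
$$
$$
\liminf_N\mathcal I[u]/n\ge B:=\min_v\max_{0\le\gamma\le M}\big[J(\gamma)+\Delta(v,\gamma)\big].\tag{21}
$$

### B. Concentration

Represent the entries of $z_0$, the hidden noises and the gains as functions of independent standard Gaussians. Let $\theta$ contain the matrices and the Gaussians generating $s$, and let $\omega$ contain the remaining Gaussians. Let $\mathsf Q=(q_0,\dots,q_{\ell-1},p,u)$.

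**Lemma 5.** *For each $C_0$ there is a sequence $\kappa_N\to0$ such that*
$$
\mathbb E|\mathcal F_{A\mathsf Q}-\mathbb E\mathcal F_{A\mathsf Q}|\le n\kappa_N
$$
*for all deterministic matrices $A$ with at most $C_0N$ rows and operator norm at most $C_0$.*

*Proof.* Fix $\eta>0$. We construct an approximating network $\tilde{\mathsf Q}$ on the same probability space.

Obtain $\tilde V_j$ from $V_j$ by negating its first row when $\det V_j=-1$. Then $\tilde V_j$ is Haar on $SO(N_j)$, and $\mathbb E|(V_j-\tilde V_j)q_j|^2=O(1)$.

Next, replace the scalar maps generating $z_0$, the linear-stage noises, the activations and $u$ by bounded, jointly Lipschitz maps. Such maps are dense in Gaussian $L^2$. By Lemma 4, the $L^2$ error of a stage output is at most the sum of three terms: its scalar $L^2$ approximation error times $O(\sqrt N)$, its new Lipschitz constant times the error of its input, and $o(\sqrt N)$. Choosing the approximations from the last stage backward gives $\|\mathsf Q-\tilde{\mathsf Q}\|_2\le\eta\sqrt N$ for large $N$.

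Every layer of the new network has norm at most $C_\eta\sqrt N$ surely. Hence $\tilde{\mathsf Q}$ is $C_\eta$-Lipschitz in the Gaussian variables, and $C_\eta\sqrt N$-Lipschitz in each $\tilde V_j$ for the Frobenius norm. By (15), $T_{A\tilde{\mathsf Q}}$ has the same properties, with a larger constant, and it is 1-Lipschitz in the channel noise.

A 1-Lipschitz function has variance at most $1$ on Gaussian space and at most $C/d$ on $SO(d)$ [25, Ch. 5]. The Efron–Stein inequality over these finitely many independent blocks gives $\mathrm{Var}\,T_{A\tilde{\mathsf Q}}\le C_\eta'$. By Lemma 1, the standard deviation of $T_{A\mathsf Q}$ is at most $\sqrt{C_\eta'}+3C_0\eta\sqrt N$. It is therefore $o(\sqrt N)$, uniformly in $A$. Since $\|T_{A\mathsf Q}\|_2=O(\sqrt N)$ by (14), Cauchy–Schwarz completes the proof. ∎

### C. Replacing One Row

Fix $\epsilon\in(0,1/2)$, and let $m=\lceil\epsilon n\rceil$ and $n'=n-m$. For $0\le k\le n'$, $\mathbf t=(t_{k+1},\dots,t_{n'})$ and $h\in[0,1]$, define $\mathcal I_k(\mathbf t,h)=\mathcal I[H]$, where
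$$
H_i=\begin{cases}u_i,&i\le k,\\ \sqrt{t_i}\,p_i,&k<i\le n',\\ \sqrt h\,p_i,&i>n'.\end{cases}
$$
For $k\ge1$, the *cavity system* instead observes $p_k$ at precision $h$. Its information is
$$
\mathcal C_k(\mathbf t,h)=\mathcal I_{k-1}((h,\mathbf t),h).
$$
Below, $\mathbf t\in[0,M]^{n'-k}$, and constants $C$ do not depend on $\epsilon,N,k,\mathbf t,h$. By (G1) and (G2),
$$
|\mathcal I_k-\mathcal C_k|\le C,\qquad 0\le\partial_h\mathcal I_k,\ \partial_h\mathcal C_k\le Cn,\qquad |\mathcal I_{n'}(h)-\mathcal I[u]|\le Cm.\tag{22}
$$

Take $C_0$ in Lemma 5 large enough to cover these systems, together with $Y_0,\dots,Y_{\ell-1}$ and one further observation of coordinates of $p$ at precision at most $1$. Choose $\delta=\delta_N\to0$ with $\kappa_N/\delta\to0$ and $\delta\sqrt n\to\infty$. Call $(k,\mathbf t,h)$ *good* if $h\in[\epsilon/2,\epsilon]$ and
$$
D:=2\mathcal C_k(\mathbf t,h)-\mathcal C_k(\mathbf t,h+\delta)-\mathcal C_k(\mathbf t,h-\delta)\le n\delta^{3/2}.
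$$

**Lemma 6.** *For each good triple there is $v\in[0,\tau]$ such that, for all $\gamma\in[0,M]$,*
$$
\big|\mathcal I_k(\mathbf t,h)-\mathcal I_{k-1}((\gamma,\mathbf t),h)-\Delta(v,\gamma)\big|\le C\epsilon+o(1).\tag{23}
$$
*For fixed $\epsilon$, the $o(1)$ term is uniform over good triples and $\gamma$.*

*Proof.* Let $\mathcal D$ be all the data of the cavity system. Its reservoir is $\mathcal R=\{k\}\cup\{n'+1,\dots,n\}$, of size $d=m+1$. Put
$$
X=p_{\mathcal R},\quad \hat X=\mathbb E[X\mid\mathcal D],\quad \zeta=X-\hat X,\quad \Omega=\mathrm{Cov}(X\mid\mathcal D),\quad v=\min\{\tau,\mathbb E|\zeta|^2/d\}.
$$
It suffices to prove (23) along an arbitrary sequence of good triples on which $v$ converges. Since $\Delta$ is continuous, we may let $v$ denote the limit. Then $\mathbb E|\zeta|^2/d\to v$, because $\mathbb E|X|^2/d\to\tau$.

*Step 1: the posterior error concentrates.* We show that
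$$
\mathbb E\|\Omega\|_{\rm op}=o(n),\qquad \mathbb E\big||\zeta|^2-\mathbb E|\zeta|^2\big|=o(n).\tag{24}
$$
Add the observation $Y'=\sqrt\delta X+G'$. Let $\mathcal F$ and $\mathcal F'$ be the free energies of Appendix A for all observations before and after this addition. With $\rho(\cdot\mid\mathcal D)$ the conditional density of $Y'$, set
$$
\Lambda=\log\frac{\rho(Y'\mid\mathcal D)}{\varphi(Y'-\sqrt\delta\hat X)}=\mathcal F-\mathcal F'+\tfrac12|\sqrt\delta\,\zeta+G'|^2.\tag{25}
$$
By (G1) and concavity,
$$
\mathbb E\Lambda=\tfrac\delta2\mathbb E|\zeta|^2-I(X;Y'\mid\mathcal D)
=\delta\,\partial_h\mathcal C_k(\mathbf t,h)-\big[\mathcal C_k(\mathbf t,h+\delta)-\mathcal C_k(\mathbf t,h)\big]\in[0,D].
$$
On the other hand, (G2) and $r-\log(1+r)\ge\max\{0,r/2-1\}$ give
$$
\mathbb E\Lambda\ge\tfrac12\mathbb E\,\mathrm{Tr}\big[\delta\Omega-\log(I+\delta\Omega)\big]\ge\tfrac\delta4\mathbb E\|\Omega\|_{\rm op}-\tfrac12 .
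$$
So $\mathbb E\|\Omega\|_{\rm op}\le(4D+2)/\delta=o(n)$.

Since $\mathbb Ee^{-\Lambda}=1$, the negative part of $\Lambda$ has mean at most $1$. Thus $\mathbb E|\Lambda-\mathbb E\Lambda|\le2D+2$. Expanding the square in (25) and using Lemma 5,
$$
\tfrac\delta2\,\mathbb E\big||\zeta|^2-\mathbb E|\zeta|^2\big|\le2D+2+2n\kappa_N+C\sqrt n=o(n\delta).
$$
This proves (24).

Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\mathcal D$. Conditional Cauchy–Schwarz bounds both $\mathbb E|\hat X\cdot\zeta|$ and $\mathbb E|\zeta\cdot\zeta'|$ by $(\mathbb E|X|^2\,\mathbb E\|\Omega\|_{\rm op})^{1/2}=o(n)$. Also $|X|^2/d\to\tau$ in $L^1$, by Lemma 4. Hence, in $L^1$,
$$
|\zeta|^2/d\to v,\qquad \zeta\cdot\zeta'/d\to0,\qquad |\hat X|^2/d\to\tau-v.\tag{26}
$$

*Step 2: the posterior of $p_k$ is asymptotically Gaussian.* Let $\mu$ be the conditional law of $p_k$ given $\mathcal D$. Multiply the reservoir rows of $V$, and their channel noises, by a fixed orthogonal matrix $O$. This preserves the joint law, sends $X$ to $OX$, and transforms the data bijectively. Therefore, for every unit vector $a\in\mathbb R^d$, the conditional law of $a\cdot X$ has the same distribution as the random measure $\mu$.

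Take $a=g/|g|$, where $g$ is an independent standard Gaussian vector that we add to the data. Replacing $a$ by $g/\sqrt d$ changes $a\cdot X$ by $o(1)$ in $L^2$. Let $\nu$ be the law of $g\cdot\zeta/\sqrt d$ given $(\mathcal D,g)$. By (26), its characteristic function satisfies
$$
\mathbb E\big|\hat\nu(r)-e^{-r^2v/2}\big|^2
=\mathbb Ee^{-r^2|\zeta-\zeta'|^2/(2d)}-2e^{-r^2v/2}\,\mathbb Ee^{-r^2|\zeta|^2/(2d)}+e^{-r^2v}\longrightarrow0 .
$$
So $\nu\to\mathcal N(0,v)$ weakly in probability, and its expected second moment tends to $v$. In the quantile coupling we thus have convergence in probability and convergence of $L^2$ norms. It follows that $\mathbb E\mathcal W^2(\nu,\mathcal N(0,v))\to0$.

Finally, $g\cdot\hat X/\sqrt d=(|\hat X|/\sqrt d)\,G_1$, where $G_1$ is standard Gaussian and measurable with respect to $(\mathcal D,g)$. By (26), a copy of $\mu$ therefore satisfies
$$
\mathbb E\,\mathcal W^2\big(\mu,\ \mathcal N(\sqrt{\tau-v}\,G_1,\,v)\big)\to0.\tag{27}
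$$

*Step 3: the information in one row.* For a law $\mu_0$ on $\mathbb R$, let $\mathcal K(\mu_0)=I(U;U+G\mid S)$, where $U=S\phi(P,\xi_1)$ and $P\sim\mu_0$. By Lemma 1,
$$
|\mathcal K(\mu_0)-\mathcal K(\mu_1)|\le C\,\mathcal W(\mu_0,\mu_1)\Big(1+\int r^2\,d(\mu_0+\mu_1)\Big)^{1/2}.
$$
The pair $(s_k,\xi_k)$ does not enter the cavity observations. So adding $u_k+G$ to the cavity system raises its information by $\mathbb E\mathcal K(\mu)$, which tends to $\psi(v)$ by (27). In the same way, adding $\sqrt\gamma p_k+G$ raises it by $\frac12\log(1+\gamma v)+o(1)$, uniformly in $\gamma\le M$.

Now delete the observation of $p_k$ at precision $h$ from these two enlarged systems. This costs at most $h\,\mathbb Ep_k^2/2\le C\epsilon$ in each, and leaves the two systems in (23). ∎

### D. The Upper Bound

Set every $t_i=\gamma$. Concavity gives
$$
0\le D\le\delta\big[\partial_h\mathcal C_k(\mathbf t,h-\delta)-\partial_h\mathcal C_k(\mathbf t,h+\delta)\big].
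$$
By (22), $\int_{\epsilon/2}^\epsilon D\,dh\le Cn\delta^2$. Thus, for each $k$, the values of $h\in[\epsilon/2,\epsilon]$ that are not good have measure at most $C\sqrt\delta$. For these values we use $|\mathcal I_k-\mathcal I_{k-1}|\le C$, and for the others we use (23).

Average over $h$ and sum over $k$. By (G2), the endpoints $\mathcal I_0$ and $\mathcal I_{n'}$ are within $Cm$ of $nJ_N(\gamma)$ and $\mathcal I[u]$. Hence
$$
\mathcal I[u]/n\le J(\gamma)+\max_v\Delta(v,\gamma)+C\epsilon+o(1).
$$
Letting $N\to\infty$ and then $\epsilon\to0$ proves (20).

### E. The Lower Bound

We first compare unequal precisions with equal ones. For $t\in[0,\infty)^n$, let $\mathcal J(t)=\mathcal I[(\sqrt{t_i}p_i)_{i\le n}]$. Then
$$
\mathcal J(t)\ge\sum_{i=1}^nJ_N(t_i).\tag{28}
$$
This is an instance of Lorentz's rearrangement inequality [26], and it has a short direct proof. By (G1), $\partial_i\mathcal J$ is half the MMSE of $p_i$, so it is nonincreasing in every precision. Exchangeability gives $\partial_i\mathcal J(r,\dots,r)=J_N'(r)$. Writing $t\wedge r$ for the coordinatewise minimum, we get, for almost every $r$,
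$$
\frac d{dr}\mathcal J(t\wedge r)=\sum_{i:\,t_i>r}\partial_i\mathcal J(t\wedge r)\ge\sum_{i:\,t_i>r}J_N'(r).
$$
Integration gives (28).

Let $h_0=3\epsilon/4$, and define
$$
w_k=\min_{\mathbf t\in[0,M]^{n'-k},\ h\in[0,1]}\Big\{\mathcal I_k(\mathbf t,h)-\sum_{i=k+1}^{n'}J_N(t_i)+\frac{n}{4\sqrt\delta}(h-h_0)^2\Big\}.
$$
By (28), $w_0\ge0$. By (22), $w_{n'}\le\mathcal I[u]+Cm$.

Let $(\mathbf t,h)$ attain $w_k$, where $k\ge1$. Comparison with $(\mathbf t,h_0)$ gives $(h-h_0)^2\le C\sqrt\delta$. So $h\in[\epsilon/2,\epsilon]$ for large $N$, uniformly in $k$. Comparison with $(\mathbf t,h\pm\delta)$ gives
$$
2\mathcal I_k(\mathbf t,h)-\mathcal I_k(\mathbf t,h+\delta)-\mathcal I_k(\mathbf t,h-\delta)\le\tfrac12n\delta^{3/2}.
$$
Since $|\mathcal I_k-\mathcal C_k|\le C$ and $n\delta^{3/2}\to\infty$, the triple $(k,\mathbf t,h)$ is good.

Take $v$ from Lemma 6, and choose $\gamma\in[0,M]$ to maximize $J(\gamma)+\Delta(v,\gamma)$. Using $((\gamma,\mathbf t),h)$ as a competitor for $w_{k-1}$, we obtain
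$$
w_k-w_{k-1}\ge\mathcal I_k(\mathbf t,h)-\mathcal I_{k-1}((\gamma,\mathbf t),h)+J_N(\gamma)\ge B-C\epsilon-o(1).
$$
Sum over $k$, let $N\to\infty$, and then let $\epsilon\to0$. This proves (21), and with it Theorem 2. ∎

## Appendix E: Proof of Theorem 1

### A. Induction over the Layers

We extend the definitions of Section III-C to depth $\ell$ and parameter $\boldsymbol\lambda$. Let $x=(v_j,\gamma_j)_{j<\ell}$ and put $\gamma_\ell=0$. In (8), (9) and the definition of $e_j$, replace $L$ by $\ell$, and replace the precision argument of $\Psi_j$, $\mathcal E_j^+$ and $\Gamma_j$ by $\gamma_j+\lambda_j$. This defines $\mathcal X_{\ell,\boldsymbol\lambda}$, $\Phi_{\ell,\boldsymbol\lambda}$ and $e_j$. The original objects correspond to $\ell=L$ and $\boldsymbol\lambda=(0,\dots,0,\lambda)$. At depth $0$ there is a single, empty, fixed point.

**Lemma 7.** *For every $\ell$ and $\boldsymbol\lambda$, the following hold.*

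*(i) $I_{N,\ell}(\boldsymbol\lambda)$ converges to $i_\ell(\boldsymbol\lambda)=\min_{\mathcal X_{\ell,\boldsymbol\lambda}}\Phi_{\ell,\boldsymbol\lambda}$.*

*(ii) For each minimizer $x$ and each $j\le\ell$, the number $\beta_je_j(x)/2$ is a supergradient of $i_\ell$ in the variable $\lambda_j\in[0,\infty)$.*

*(iii) Each one-sided derivative of $i_\ell$ in $\lambda_j$ equals $\beta_je_j(x)/2$ for some minimizer $x$.*

*Proof.* We first deduce (iii) from (i) and (ii). For bounded $\boldsymbol\lambda$, Lemma 3 bounds all the $\gamma_j$ from above. Since $v_j\ge e_j$, it then bounds $v_0,v_1,\dots$ successively from below by positive constants. The fixed points thus lie in a compact set on which all the functions involved are continuous. Take minimizers at parameters approaching $\lambda_j$ from one side. A subsequential limit is a minimizer at $\boldsymbol\lambda$, and the supergradients in (ii) converge to the one-sided derivative.

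For $\ell=0$, (i) is immediate and (ii) is (G1). Assume the lemma at depth $\ell-1$. Use the notation of Theorem 2, with $\beta=\beta_{\ell-1}$, $\tau=\tau_{\ell-1}$ and $\Gamma=\Gamma_\ell(\cdot,\lambda_\ell)$.

*Step 1: the shape of $f$.* By (G3), $a(\gamma)=e^{2i(\gamma)/\beta}$ is concave. By (iii) at depth $\ell-1$, its right derivative $a'_+$ is positive and $a_+'(0)\le\tau a(0)$. Consequently,
$$
\mathsf v(\gamma)=\frac{a_+'(\gamma)}{a(\gamma)-\gamma a_+'(\gamma)}
$$
is nonincreasing and right-continuous, with values in $(0,\tau]$. It satisfies $i_+'=\frac\beta2\,\mathsf v/(1+\gamma\mathsf v)$.

Together with (16), this shows that $\partial_\gamma^+f$ has the sign of $\mathsf v(\gamma)-v$, and that $\partial_vf$ has the sign of $\Gamma(v)-\gamma$. Both $\mathsf v$ and $\Gamma$ are nonincreasing, so:

- **(P1)** If $\gamma=\Gamma(v)$, then $v$ maximizes $f(\cdot,\gamma)$ on $[0,\tau]$.
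- **(P2)** If $\frac\beta2\,v/(1+\gamma v)$ is a supergradient of $i$ at $\gamma$, then $\gamma$ maximizes $f(v,\cdot)$ on $[0,\infty)$. This applies in particular when $v=\mathsf v(\gamma)$.

*Step 2: the bounds in (19) agree.* Take $M=K^2\lambda_\ell+1$ and $g(v)=\max_{0\le\gamma\le M}f(v,\gamma)$. Let $\bar v$ be the smallest minimizer of $g$. On $[0,\mathsf v(M)]$ we have $g=f(\cdot,M)$, which is strictly decreasing because $\Gamma<M$. Hence $\bar v>0$. Put $\bar\gamma=\Gamma(\bar v)\le M-1$. We claim that $\mathsf v(\bar\gamma)=\bar v$.

Suppose that $v:=\mathsf v(\bar\gamma)<\bar v$. Then (P2) and (P1) give
$$
g(v)=f(v,\bar\gamma)\le f(\bar v,\bar\gamma)\le g(\bar v),
$$
contradicting the choice of $\bar v$.

Suppose instead that $\mathsf v(\bar\gamma)>\bar v$. By right-continuity, there is $\eta\in(0,1)$ with $\mathsf v(\bar\gamma+\eta)>v:=\bar v+\eta$. Then $f(v,\cdot)$ is strictly increasing on $[0,\bar\gamma+\eta]$, so $g(v)=f(v,\gamma')$ for some $\gamma'\in(\bar\gamma,M]$. On $[\bar v,v]$ we have $\Gamma\le\bar\gamma<\gamma'$. Thus $g(v)<f(\bar v,\gamma')\le g(\bar v)$, again a contradiction.

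The claim follows. By (P1) and (P2), $g(\bar v)=f(\bar v,\bar\gamma)=\max_vf(v,\bar\gamma)$. Theorem 2 now shows that $I_{N,\ell}(\boldsymbol\lambda)$ converges to
$$
i_\ell(\boldsymbol\lambda):=f(\bar v,\bar\gamma)=\min_v\max_{0\le\gamma\le M}f=\min_{\gamma\ge0}\max_vf.\tag{29}
$$

*Step 3: proof of (i).* A point $x=(x',v,\gamma)$ lies in $\mathcal X_{\ell,\boldsymbol\lambda}$ exactly when
$$
x'\in\mathcal X_{\ell-1,\boldsymbol\lambda^\gamma},\qquad e_{\ell-1}(x')=\frac v{1+\gamma v},\qquad\gamma=\Gamma(v).
$$
For such a point, the induction hypothesis, (P1) and (29) give
$$
\Phi_{\ell,\boldsymbol\lambda}(x)=\big[\Phi_{\ell-1,\boldsymbol\lambda^\gamma}(x')-i(\gamma)\big]+f(v,\gamma)\ \ge\ f(v,\gamma)\ \ge\ i_\ell(\boldsymbol\lambda).\tag{30}
$$
By (iii) at depth $\ell-1$, some minimizer $x'$ at $\boldsymbol\lambda^{\bar\gamma}$ satisfies $e_{\ell-1}(x')=\frac2\beta i_+'(\bar\gamma)=\bar v/(1+\bar\gamma\bar v)$. Then $(x',\bar v,\bar\gamma)$ is a fixed point attaining equality in (30).

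*Step 4: proof of (ii).* Let $x=(x',v,\gamma)$ be a minimizer. By (30), $x'$ is a minimizer and $f(v,\gamma)=i_\ell(\boldsymbol\lambda)$. Let $\boldsymbol\lambda'$ be obtained by changing $\lambda_j$ to $\lambda_j+t\ge0$.

If $j<\ell$, use the last expression in (29) at $\boldsymbol\lambda'$, with this $\gamma$. By (P1) and the induction hypothesis,
$$
i_\ell(\boldsymbol\lambda')-i_\ell(\boldsymbol\lambda)\le i_{\ell-1}\big((\boldsymbol\lambda')^\gamma\big)-i_{\ell-1}(\boldsymbol\lambda^\gamma)\le t\beta_je_j(x)/2 .
$$
If $j=\ell$, use the middle expression in (29) at $\boldsymbol\lambda'$, with this $v$. Statement (ii) for $x'$ shows that (P2) applies at $(v,\gamma)$. Hence, by concavity and (16),
$$
i_\ell(\boldsymbol\lambda')-i_\ell(\boldsymbol\lambda)\le\Psi_\ell(v,\lambda_\ell+t)-\Psi_\ell(v,\lambda_\ell)\le t\beta_\ell e_\ell(x)/2 .\qquad∎
$$

### B. Parts (a) and (c)

Equation (10) is Lemma 7(i).

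We next show that $e_L$ is injective on $\mathcal X$. Suppose two fixed points agree in $e_\ell$ and in $(v_j,\gamma_j)$ for $\ell\le j<L$, where $\ell\ge1$. Apply Lemma 3(c) at $\gamma_\ell$.

- If $\mathcal E^+_\ell(\cdot,\gamma_\ell)$ is strictly increasing, they agree in $v_{\ell-1}$. By (8), they also agree in $\gamma_{\ell-1}$ and $e_{\ell-1}$, and we continue with $\ell-1$.
- Otherwise both have $\gamma_{\ell-1}=0$. Lemma 3(b) then gives $\gamma_j=0$ for all $j<\ell$, and the forward equations determine $v_0,\dots,v_{\ell-1}$.

Starting from $\ell=L$, this proves injectivity. The limit (10) is concave in $\lambda$, so it is differentiable outside a countable set. At a point of differentiability, all minimizers have the same $e_L$ by Lemma 7(ii), and therefore coincide. This proves (a).

For (c), we use the monotonicity argument familiar from one-layer state evolution (see, for example, [27]). By Lemma 3(b), the maps $\gamma^k\mapsto v^k$ and $v^k\mapsto\gamma^{k+1}$ reverse the coordinatewise order. Since the iteration starts at zero, $\gamma^k$ is nondecreasing and $v^k$ is nonincreasing. Moreover, $\gamma^k\le\gamma$ and $v^k\ge v$ for every fixed point $x=(v,\gamma)$. By continuity, the iterates converge to a fixed point $x^{\rm alg}$, and $e_\ell(x)\le e_\ell(x^{\rm alg})$ for all $\ell$.

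If $x\ne x^{\rm alg}$, injectivity makes this inequality strict at $\ell=L$. Then $v_{L-1}<v_{L-1}^{\rm alg}$. Since $1/e_{L-1}=1/v_{L-1}+\gamma_{L-1}$, it is also strict at $\ell=L-1$.

### C. Part (b)

Fix $\ell$. Let $\chi_N(t)$ be $I_{N,L}(0,\dots,0,\lambda)$ with $t$ added to coordinate $\ell$, and let $\chi$ be its limit. These functions are concave, and
$$
\chi_N'(t)=\frac{N_\ell}{2N}\,\mathrm{mmse}_{N,\ell}(t),\qquad \chi_+'(0)=\frac{\beta_\ell}2e_\ell(x^*),
$$
by (G1) and Lemma 7(iii). Concavity gives $\liminf_N\chi_N'(0)\ge\chi_+'(0)$. For $t>0$, the limit points of $\chi_N'(t)$ lie in $[\chi_+'(t),\chi_-'(t)]$, and both endpoints tend to $\chi_+'(0)$ as $t\downarrow0$. This proves (12).

For $\ell=L$, small negative $t$ is also allowed, and Lemma 7(iii) shows that $\chi$ is differentiable at $0$. Hence $\chi'_N(0)\to\chi'(0)$, which is (11) at layer $L$.

It remains to bound the MMSE at layer $\ell=L-1$ from above. Let $n=N_{L-1}$ and $p=p_{L-1}$. As in Appendix D-A, the data about $p$ consist of the matrices and observations of $p_i$ at precisions
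$$
\alpha_i=\frac{\lambda(\Sigma_L)_{ii}^2}{1+\lambda\sigma_L^2},\qquad i\le n,
$$
padded with zeros. Choose $t_N\to0$ so slowly that $Nt_N\to\infty$ and $(\chi_N(t_N)-\chi_N(0))/t_N\to\chi_+'(0)$. Let $m_i$ be the MMSE of $p_i$. Let $m_i'$ be its MMSE when all of $p$ is also observed at precision $t_N$.

This side channel changes the normalized information by $O(t_N)$ for every $\lambda$. The argument for layer $L$ therefore shows that the MMSE of $q_L$ has the same limit with or without it. In both systems,
$$
\mathbb E[q_L\mid\text{data}]=\frac{\Sigma_L\mathbb E[p\mid\text{data}]+\bar b_L+\sigma_L^2\sqrt\lambda\,Y_L}{1+\lambda\sigma_L^2}.
$$
The difference of two nested MMSEs is the mean squared distance between the posterior means. It follows that $\sum_i\alpha_i(m_i-m_i')=o(n)$.

Fix $\epsilon>0$ so small that the $\lceil\epsilon n\rceil$ largest $\alpha_i$ are bounded away from zero for large $N$. Among these indices, choose $j=j_N$ with $m_j-m_j'\to0$. Write $m_i(s)$ and $m_i'(s)$ for the two MMSEs after $\alpha_j$ is changed to $s$. The variables $p_j^2$ are uniformly integrable, by Lemma 4 and exchangeability. Lemma 2 thus gives
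$$
\sup_{0\le s\le\alpha_j}\big(m_j(s)-m_j'(s)\big)\to0 .
$$
Let $i\ne j$ with $\alpha_i\le\alpha_j$. Once $\alpha_j$ is lowered to $\alpha_i$, rows $i$ and $j$ are exchangeable. Hence, uniformly in such $i$,
$$
m_i\le m_i(\alpha_i)=m_j(\alpha_i)\le m_j'(\alpha_i)+o(1)=m_i'(\alpha_i)+o(1)\le m_i'(0)+o(1).
$$
The remaining indices contribute at most $C\epsilon n$ to $\sum_im_i$.

Setting $\alpha_j=0$ changes the unnormalized information by at most $C$. So (G1) and concavity give
$$
\frac1{2N}\sum_im_i'(0)\le\frac{\chi_N(t_N)-\chi_N(0)+C/N}{t_N}\longrightarrow\frac{\beta_{L-1}}2e_{L-1}(x^*).
$$
Therefore $\limsup_N\mathrm{mmse}_{N,L-1}(0)\le e_{L-1}(x^*)+C\epsilon$. Letting $\epsilon\to0$ completes (11).

### D. Part (d)

Let $e_\ell^k\le\tau_\ell$ be the limit in (7). By (c), it decreases to $e_\ell(x^{\rm alg})$. If $x^{\rm alg}\ne x^*$, the claim follows from (11) and the strict inequalities in (c).

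Suppose $x^{\rm alg}=x^*$. Let $\tilde z$ be the projection of $\hat z_{k\ell}$ onto the centered ball of radius $3\sqrt{\tau_\ell N_\ell}$. By (7) and Lemma 4, $\tilde z=\hat z_{k\ell}$ with probability tending to one, and $|\tilde z-z_\ell|^2/N_\ell$ is uniformly integrable. Orthogonality of the conditional expectation gives
$$
0\le N_\ell^{-1}\,\mathbb E\big|\tilde z-\mathbb E[z_\ell\mid\mathcal Y]\big|^2=e_\ell^k-\mathrm{mmse}_{N,\ell}(0)+o(1).
$$
Let $N\to\infty$ and then $k\to\infty$, and use the lower bound in (12). This proves (11) at every layer, and Markov's inequality gives (13). ∎

## References

[1] A. K. Fletcher and S. Rangan, "Inference in deep networks in high dimensions," arXiv:1706.06549, 2017.

[2] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[3] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter and A. K. Fletcher, "Inference with deep generative priors in high dimensions," arXiv:1911.03409.

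[4] K. Takeda, S. Uda and Y. Kabashima, "Analysis of CDMA systems that are characterized by eigenvalue spectrum," *Europhys. Lett.*, 2006.

[5] A. M. Tulino, G. Caire, S. Verdú and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013.

[6] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, "Multi-layer generalized linear estimation," *Proc. IEEE ISIT*, 2017.

[7] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," *Proc. Allerton Conf.*, 2017.

[8] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala and L. Zdeborová, "Entropy and mutual information in models of deep neural networks," arXiv:1805.09785.

[9] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," *Proc. IEEE ISIT*, 2016.

[10] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

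[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[12] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," arXiv:2108.12615.

[13] J. Barbier, N. Macris, A. Maillard and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

[14] A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," *Proc. NeurIPS*, 2020.

[15] Y. Li, Z. Fan, S. Sen and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[16] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing," arXiv:2602.09240.

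[17] OpenAI, "All-temperature pressure for orthogonally invariant Ising spin glasses" and "The spherical perceptron with bi-orthogonally invariant disorder," preprints, github.com/openai/math, September 2026.

[18] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[19] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, 2019.

[20] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, 2021.

[21] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[22] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[23] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, 2012.

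[24] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[25] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[26] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly*, 1953.

[27] K. Takeuchi, "On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy," *IEEE Trans. Inf. Theory*, 2022.
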